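\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sandwich Integrators and the Maximal Order of\\ Unconditionally Stable Decoupled Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurate an unconditionally stable time integrator can be when its implicit equations are decoupled. Algebraically stable diagonally implicit Runge--Kutta methods have order at most four, and the diagonally implicit general linear methods previously constructed with this stability property, as far as we know, also stop at four. We show that the larger class has no order barrier. For every $s$ we give an algebraically stable method whose step consists of $s$ independent backward Euler solves and which has stage order $s$ and order $2s$. No A-stable method with $s$ stages has higher order, even if its stages are fully coupled. The construction factors the stability certificate into two isometries around a rescaled nonlinearity, following the sandwich layer of Wang and Manchester. We also show that decoupling the terms of the vector field, rather than the stages, does impose a barrier: a splitting or alternating-direction scheme that is stable for all pairs of dissipative $2\times2$ matrices has order at most two. This includes multistep, extrapolated and processed schemes, with coefficients of any sign.
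\end{abstract}

\section{Introduction}

Stiff differential equations are usually integrated by implicit methods, so that accuracy alone dictates the step size. For a nonlinear equation $\dot u=f(u)$, the standard setting in which this can be guaranteed is that of a \emph{dissipative} vector field:
\begin{equation}\label{eq:diss}
\langle f(x_1)-f(x_2),x_1-x_2\rangle\le 0\qquad\text{for all }x_1,x_2 .
\end{equation}
The exact flow is then $1$-Lipschitz, and one wants the numerical step to be $1$-Lipschitz for every step size. The usual certificate is a linear matrix inequality (LMI) called \emph{algebraic stability} \cite{BB80}.

Gauss methods have this certificate and reach order $2s$ with $s$ stages, but their stages form one coupled nonlinear system. Large problems call for decoupling, of which there are two kinds. A \emph{diagonally implicit} method solves for one stage at a time. A \emph{splitting} method, for $f=f_1+f_2$, handles one term at a time.

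Each kind meets a classical obstruction. Algebraically stable diagonally implicit Runge--Kutta methods have order at most four \cite{H80}. Exponential splittings with nonnegative steps and weights have order at most two \cite{Sheng,Suzuki}. Neither theorem covers methods that carry several vectors from step to step, and the second assumes a sign condition rather than stability. There has been sustained work on both larger classes \cite{HH09,HH10,IJ14,BC16,GP22}. To our knowledge, it has remained open in both cases whether unconditional stability is compatible with high order.

Our starting point is that a diagonally implicit step is a feedforward network whose activations are resolvents of $f$. Algebraic stability is a Lipschitz certificate for this network, with one multiplier per stage. Wang and Manchester \cite{WM23} solved such an LMI for neural networks by taking its square root. They obtained \emph{sandwich layers}, in which a diagonally rescaled activation sits between blocks of a matrix with orthonormal columns. When an integrator is written in the analogous form, stability is automatic, and accuracy can be arranged through a single quadrature identity.

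\paragraph{Contribution.} We answer the question for both kinds of decoupling.
\begin{itemize}
\item For every $s$ we construct an algebraically stable method of order $2s$ whose stage matrix is the $s\times s$ identity. This attains the Daniel--Moore bound for all $s$-stage A-stable methods.
\item The method converges with order $s$ uniformly in the stiffness. Its coefficients come from two Gaussian quadrature rules, without any numerical search.
\item Unconditionally stable splitting schemes have order at most two. The proof is function-theoretic and uses no certificate, so the obstruction applies to every such scheme and not just to sandwich constructions.
\end{itemize}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\|y\|_G^2=y^\top Gy$. The open left half-plane is $\C_-$. A matrix $Z$ is dissipative if $Z+Z^*\preceq0$. Coefficient matrices act blockwise on stacks of vectors in $\R^d$, and maps of $\R^d$ act on each block. For a function $v$ and nodes $c=(c_i)$, $v(c)$ is the stack of the values $v(c_i)$. Polynomials of degree at most $k$ form the space $\mathcal P_k$.

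\section{Problem Setup and Preliminaries}

A general linear method with $s$ stages, $r$ values and step size $h$ maps $y\in(\R^d)^r$ to $y^+$ by
\begin{equation}\label{eq:glm}
Y=AF+Uy,\qquad F=hf(Y),\qquad y^+=BF+Vy .
\end{equation}
It is diagonally implicit if $A$ is lower triangular. We work with the special case $A=I$, where the stages $Y_i=(I-hf)^{-1}((Uy)_i)$ are backward Euler solves that can run in parallel.

\begin{assumption}\label{as:f}
The field $f:\R^d\to\R^d$ is continuous, and $f-\gamma I$ satisfies \eqref{eq:diss} for some $\gamma\ge0$ with $h\gamma<1$.
\end{assumption}

Dissipative fields have $\gamma=0$, with no restriction on $h$. Under the assumption, $I-hf$ is a bijection \cite{Minty}, and its inverse is $(1-h\gamma)^{-1}$-Lipschitz. The \emph{reflected resolvent}
\[
\sigma=2(I-hf)^{-1}-I,\qquad\text{that is,}\qquad \sigma(Y-hf(Y))=Y+hf(Y),
\]
is $\frac{1+h\gamma}{1-h\gamma}$-Lipschitz. It will play the part of the activation.

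The method is \emph{algebraically stable} if there are $G\succ0$ and a diagonal $D\succ0$ with
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
G-V^\top GV & U^\top D-V^\top GB\\
DU-B^\top GV & DA+A^\top D-B^\top GB
\end{bmatrix}\succeq0 .
\end{equation}
Equivalently, when $y$ and $F$ are treated as free variables,
\begin{equation}\label{eq:energy}
\|y^+\|_G^2\le\|y\|_G^2+2Y^\top DF .
\end{equation}
Applied to the difference of two solutions, this makes the step $1$-Lipschitz in $\|\cdot\|_G$ for every dissipative $f$ and every $h>0$. On the scalar test problem $hf(u)=zu$ the step is the matrix $M(z)=V+zB(I-zA)^{-1}U$. Algebraic stability implies A-stability, and in particular $\rho(M(z))\le1$ on $\C_-$.

\begin{definition}
The method has \emph{stage order} $q$ if there are nodes $c\in\R^s$ and $\tau\in\R^r$ such that, for all $v\in\mathcal P_q$, the inputs $y=v(\tau)$ and $F=v'(c)$ give $Y=v(c)$ and $y^+=v(\tau+1)$. It has \emph{order} $p$ if, with a starting and a finishing procedure that are each applied once, its global error on smooth problems is $O(h^p)$.
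\end{definition}

\begin{remark}\label{rem:DM}
The Daniel--Moore theorem, proved in \cite{WHN78} (see also \cite[Section V.4]{HW96}), says that if an $s$-stage method is A-stable and the principal eigenvalue of $M(z)$ is $e^z+O(z^{p+1})$, then $p\le2s$. We use it only to conclude that our order is optimal.
\end{remark}

For splitting it will be enough to consider $\dot u=(A_1+A_2)u$. Put $Z_j=hA_j$ and $Z=(Z_1,Z_2)$.

\begin{definition}\label{def:split}
A \emph{splitting scheme} is an iteration $y^+=M(Z)y$, where $M(Z)$ is a finite sum of terms
\begin{equation}\label{eq:split}
C\otimes\varphi_1(Z_{j_1})\varphi_2(Z_{j_2})\cdots\varphi_k(Z_{j_k}),\qquad C\in\C^{r\times r},\quad j_1,\dots,j_k\in\{1,2\}.
\end{equation}
Each scalar function $\varphi_i$ is holomorphic in a neighbourhood of the closed left half-plane, with no condition at infinity. We require that $1$ be an algebraically simple eigenvalue of the $r\times r$ matrix $M(0,0)$.

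The scheme is \emph{stable} if $\rho(M(Z))\le1$ for all pairs of dissipative complex $2\times2$ matrices. It has \emph{order} $p$ if, for $2\times2$ pairs near $0$,
\begin{equation}\label{eq:order}
M(Z)X(Z)=X(Z)e^{Z_1+Z_2}+O(\|Z\|^{p+1})
\end{equation}
for some holomorphic starting map $X(Z)\in\C^{2r\times2}$ with $X(0)$ of rank two.
\end{definition}

The factors in \eqref{eq:split} may be resolvents, explicit evaluations, or exact subflows with real or complex time steps. The condition on $M(0,0)$ holds for consistent one-step schemes and for consistent zero-stable multistep schemes. The freedom in $X$ allows for processing, also known as effective order.

\section{Direct Parameterization}

We first remove the constraint \eqref{eq:lmi}. Let $A=I$ and $\Psi=(D/2)^{1/2}$. Then $Y-F=Uy$ and
\begin{equation}\label{eq:polar}
2Y^\top DF=\|\Psi(Y+F)\|^2-\|\Psi Uy\|^2 .
\end{equation}
Thus \eqref{eq:energy} compares two sums of squares. In the hidden units $x=G^{1/2}y$, this suggests the \emph{sandwich step}
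\begin{equation}\label{eq:sandwich}
x^+=J_+^\top\,\Sigma(J_-x),\qquad
\Sigma\begin{bmatrix}p\\ q\end{bmatrix}=\begin{bmatrix}\Psi\sigma(\Psi^{-1}p)\\ q\end{bmatrix},
\qquad J_\pm\in\R^{(s+r)\times r}.
\end{equation}
We regard it as a method of the form \eqref{eq:glm} by writing $p=\Psi Uy$ and replacing $\sigma(\Psi^{-1}p)$ by $Y+F$.

\begin{proposition}\label{prop:complete}
A method with $A=I$ satisfies \eqref{eq:lmi} if and only if it has the form \eqref{eq:sandwich} with $J_-^\top J_-=I$ and $\|J_+\|\le1$.
\end{proposition}

It remains to choose $J_\pm$. Measure time in units of $h$. Along an exact solution $v$, the activation sends $v-v'$ to $v+v'$. We therefore want $J_-$ to extract the samples $(v-v')(c)$ from the old state, and $J_+$ to extract $(v+v')(c)$ from the new state, with the same remainder $q$ in both cases.

Let $\nu$ denote expectation under the centred normal law of variance $2s$. Let $(c_i,b_i)_{i=1}^s$ be the nodes and weights of its Gauss--Hermite rule. With $\partial$ denoting differentiation, define a functional on polynomials and a symmetric form on $\mathcal P_s$ by
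\begin{align}
\mu(p)&=\nu\Bigl(\frac{\partial}{e^{\partial}-1}\,p\Bigr),\label{eq:mu}\\
K(v,w)&=\mu(vw)-\frac12\sum_{i=1}^s b_i\,(v-v')(c_i)\,(w-w')(c_i).\label{eq:K}
\end{align}
The power series in $\partial$ terminates on each polynomial.

\begin{lemma}\label{lem:K}
The form $K$ is positive definite. Moreover, there are distinct real nodes $\tau_0,\dots,\tau_s$ and positive weights $g_0,\dots,g_s$ with sum one such that, for all $p\in\mathcal P_{2s}$, we have $\mu(p)=\sum_jg_jp(\tau_j)$ and
\begin{equation}\label{eq:quad}
\sum_{j=0}^sg_j\bigl[p(\tau_j+1)-p(\tau_j)\bigr]=\sum_{i=1}^sb_i\,p'(c_i).
\end{equation}
\end{lemma}

Take $r=s+1$, $G=\diag(g_j)$ and $D=\diag(b_i)$. By Cholesky factorization, $K(v,w)=(Ev)^\top Ew$ with an invertible $E:\mathcal P_s\to\R^{s+1}$. The vectors $[v]_-=G^{1/2}v(\tau)$ and $[v]_+=G^{1/2}v(\tau+1)$ give two coordinate systems on $\mathcal P_s$, so we may define
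\begin{equation}\label{eq:J}
J_\pm[v]_\pm=\begin{bmatrix}\Psi\,(v\pm v')(c)\\ Ev\end{bmatrix},\qquad v\in\mathcal P_s .
\end{equation}
We call \eqref{eq:sandwich} with these matrices the \emph{sandwich integrator}.

The factor $E$ is not needed to run it. If $\ell_0,\dots,\ell_s$ is the Lagrange basis for $\tau$, the step reads
\begin{equation}\label{eq:method}
\begin{split}
Y_i-hf(Y_i)&=\sum_{k=0}^s(\ell_k-\ell_k')(c_i)\,y_k,\\
g_j\,y_j^+&=\sum_{k=0}^sg_k\,\ell_j(\tau_k-1)\,y_k+\sum_{i=1}^sb_i\bigl[\ell_j'(c_i-1)\,Y_i+\ell_j(c_i-1)\,hf(Y_i)\bigr].
\end{split}
\end{equation}

\subsection{Theoretical results}

Let $\beta$ be the largest of the numbers $|c_i|$, $|\tau_j|$ and $|\tau_j+1|$, and put $t_n=(n+\beta)h$. Given a solution $u$ on $[0,T]$, the errors of the iterates $y^n$ are $e_j^n=y_j^n-u(t_n+\tau_jh)$. We consider all $n\ge0$ with $t_n+\beta h\le T$.

\begin{theorem}\label{thm:main}
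For every $s\ge1$, the sandwich integrator has the following properties.
\begin{enumerate}
\item[(a)] It is algebraically stable and has stage order $s$.
\item[(b)] We have $\rho(M(z))<1$ for all $z\ne0$ with $\re z\le0$, and for $z=\infty$. The only eigenvalue of $M(0)$ on the unit circle is $1$, and it is simple.
\item[(c)] If $f$ is continuous and dissipative and $u\in C^{s+1}[0,T]$, then for every $h>0$
\[
\|e^n\|_G\le\|e^0\|_G+C_s\,T\,h^s\max_{[0,T]}\|u^{(s+1)}\|,
\]
where $C_s$ depends only on $s$.
\item[(d)] It has order $2s$. Precisely, let $f$ be smooth and satisfy Assumption~\ref{as:f}. Let $\Phi_\delta$ be the exact flow over time $\delta$, or one step of length $\delta$ of any Runge--Kutta method of order $2s$. Start and finish with
\[
y_j^0=\Phi_{(\beta+\tau_j)h}(u(0)),\qquad \hat u_n=\sum_{j=0}^sg_j\,\Phi_{(\beta-\tau_j)h}(y_j^n).
\]
Then $\hat u_n=u(t_n+\beta h)+O(h^{2s})$ as $h\to0$, uniformly in $n$. The principal eigenvalue of $M(z)$ is $e^z+O(z^{2s+1})$.
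\end{enumerate}
\end{theorem}

With Remark~\ref{rem:DM}, this shows that the maximal order of algebraically stable diagonally implicit methods with $s$ stages is exactly $2s$. All proofs are given in Appendix~\ref{sec:proofs}.

\paragraph{Two activations.} For $f=f_1+f_2$, one could build sandwich steps from the reflected resolvents of $f_1$ and of $f_2$. These steps are again $1$-Lipschitz when both terms are dissipative. In view of Theorem~\ref{thm:main}, one might expect extra stored values to remove the splitting barrier too. They do not.

\begin{theorem}\label{thm:barrier}
Every stable splitting scheme in the sense of Definition~\ref{def:split} has order at most two.
\end{theorem}

So every scheme of order three or more has an exponentially growing numerical solution on some dissipative linear problem in $\C^2$. Strang splitting \cite{Strang} is stable and has order two, so the bound is sharp. The theorem extends to more than two terms by setting the others to zero.

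\section{Comparisons to Related Prior Work}

We discuss the origin of the construction and then the closest results on each kind of decoupling.

\subsection{Sandwich layers}

Wang and Manchester \cite{WM23} factor a Lipschitz LMI, absorb its diagonal multiplier into the activation, and change hidden units so that the weights become blocks of isometries. Proposition~\ref{prop:complete} applies these three moves to \eqref{eq:lmi}, using Minty's correspondence between monotone and nonexpansive maps \cite{Minty}. In \cite{WM23} the isometries are free parameters to be trained. Here they are fixed by their action on polynomials, and the new ingredient is that this can be done in every degree (Lemma~\ref{lem:K}).

\subsection{Algebraically stable methods}

Hairer \cite{H80} proved the order-four barrier for diagonally implicit Runge--Kutta methods. Multivalue methods with $A$ a multiple of the identity are the type~4 methods of Butcher \cite{Butcher93}. Hewitt and Hill \cite{HH09,HH10} connected \eqref{eq:lmi} with control theory and constructed algebraically stable methods of order up to four, including diagonally implicit ones. Izzo and Jackiewicz \cite{IJ14} reached order four by numerical search, with the stability condition satisfied up to a tolerance. We know of no earlier algebraically stable diagonally implicit method of order five or more.

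Burrage \cite{Burrage87} obtained algebraically stable multistep Runge--Kutta methods of order $2s$. They also rest on Gaussian quadrature for a weight spread over several steps \cite[Section V.9]{HW96}, but their stages are coupled. Identity \eqref{eq:quad} is a summation-by-parts rule, and such rules are a known source of algebraically stable Runge--Kutta methods \cite{BZ15}. Our passage from order $s$ to order $2s$ uses the standard duality argument for superconvergence of Galerkin methods.

\subsection{Order barriers for splitting}

\paragraph{Sign conditions.} Sheng \cite{Sheng} and Suzuki \cite{Suzuki} showed that exponential splittings of order three cannot have all their coefficients nonnegative. Goldman and Kaper \cite{GK96} showed that each operator needs a backward step, and Blanes and Casas \cite{BC05} treated effective order. Schatzman \cite{Schatzman} discusses related obstructions for formulas assembled from stable factors. A scheme with negative weights could still be stable through cancellation, and sign conditions do not rule this out. Theorem~\ref{thm:barrier} constrains only the spectral radius of the complete step.

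\paragraph{Restricted stability.} Complex time steps give high order for analytic semigroups \cite{CCDV,HO09}. Alternating-direction schemes of order above two have been built with weaker stability properties \cite{BC16,GP22}. Theorem~\ref{thm:barrier} shows that some restriction is necessary. Its proof draws on two classical ideas. One is boundary rigidity of half-plane maps, which underlies Dahlquist's second barrier \cite{Dahlquist} and the Burns--Krantz theorem \cite{BK94}. The other is Bernstein's growth estimate for trigonometric polynomials.

\section{Examples}

\paragraph{Sandwich integrators.} For $s=2$ the data in \eqref{eq:method} are
\[
c=(-2,2),\quad b=\bigl(\tfrac12,\tfrac12\bigr),\quad
\tau=-\tfrac12+\sqrt{\tfrac{11047}{940}}\,(-1,0,1),\quad
g_0=g_2=\tfrac{11045}{66282},\quad g_1=1-2g_0 .
\]
Two backward Euler solves per step then give order four. For $s=3$ we have $c=(-3\sqrt2,0,3\sqrt2)$ and $b=(\frac16,\frac23,\frac16)$, and the order is six.

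\paragraph{Scalar tests do not detect the splitting barrier.} Let $S(Z)=e^{Z_1/2}e^{Z_2}e^{Z_1/2}$. The extrapolated scheme $M(Z)=\frac43S(Z/2)^2-\frac13S(Z)$ has order four. It is exact for commuting matrices, so it passes every scalar stability test. For skew-Hermitian $Z_j$, both $S(Z/2)^2$ and $S(Z)$ are unitary. Hence $\|Mx\|\ge\|x\|$, with equality only if the two unitaries agree on $x$. It follows that $|\det M|>1$ whenever they differ. Dimension two in Theorem~\ref{thm:barrier} therefore cannot be lowered.

\section{Conclusions}

Writing an integrator as a sandwich layer gives algebraically stable methods that match the order of Gauss methods with fully decoupled stages. Splitting the vector field, by contrast, limits unconditionally stable schemes to order two, however many stages or stored values they use. These results concern attainable order, and we have not compared running times. The sandwich integrator needs a starting and a finishing procedure, its abscissae spread over $O(s)$ steps, and the order we prove uniformly in the stiffness is $s$ rather than $2s$.

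\begin{thebibliography}{99}\small
\bibitem{BC05} S. Blanes and F. Casas. On the necessity of negative coefficients for operator splitting schemes of order higher than two. \emph{Appl. Numer. Math.} 54, 2005.
\bibitem{BZ15} P. D. Boom and D. W. Zingg. High-order implicit time-marching methods based on generalized summation-by-parts operators. \emph{SIAM J. Sci. Comput.} 37, 2015.
\bibitem{BC16} O. P. Bruno and M. Cubillos. Higher-order in time ``quasi-unconditionally stable'' ADI solvers for the compressible Navier--Stokes equations in 2D and 3D curvilinear domains. \emph{J. Comput. Phys.} 307, 2016.
\bibitem{BK94} D. M. Burns and S. G. Krantz. Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary. \emph{J. Amer. Math. Soc.} 7, 1994.
\bibitem{Burrage87} K. Burrage. High order algebraically stable multistep Runge--Kutta methods. \emph{SIAM J. Numer. Anal.} 24, 1987.
\bibitem{BB80} K. Burrage and J. C. Butcher. Non-linear stability of a general class of differential equation methods. \emph{BIT} 20, 1980.
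\bibitem{Butcher93} J. C. Butcher. Diagonally-implicit multi-stage integration methods. \emph{Appl. Numer. Math.} 11, 1993.
\bibitem{CCDV} F. Castella, P. Chartier, S. Descombes and G. Vilmart. Splitting methods with complex times for parabolic equations. \emph{BIT} 49, 2009.
\bibitem{Dahlquist} G. Dahlquist. A special stability problem for linear multistep methods. \emph{BIT} 3, 1963.
\bibitem{Gautschi} W. Gautschi. \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press, 2004.
\bibitem{GK96} D. Goldman and T. J. Kaper. $N$th-order operator splitting schemes and nonreversible systems. \emph{SIAM J. Numer. Anal.} 33, 1996.
\bibitem{GP22} S. Gonz\'alez-Pinto, D. Hern\'andez-Abreu, M. S. P\'erez-Rodr\'iguez, A. Sarshar, S. Roberts and A. Sandu. A unified formulation of splitting-based implicit time integration schemes. \emph{J. Comput. Phys.} 448, 2022.
\bibitem{H80} E. Hairer. Highest possible order of algebraically stable diagonally implicit Runge--Kutta methods. \emph{BIT} 20, 1980.
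\bibitem{HW96} E. Hairer and G. Wanner. \emph{Solving Ordinary Differential Equations II}, 2nd ed. Springer, 1996.
\bibitem{HO09} E. Hansen and A. Ostermann. High order splitting methods for analytic semigroups exist. \emph{BIT} 49, 2009.
\bibitem{HH09} L. L. Hewitt and A. T. Hill. Algebraically stable general linear methods and the $G$-matrix. \emph{BIT} 49, 2009.
\bibitem{HH10} L. L. Hewitt and A. T. Hill. Algebraically stable diagonally implicit general linear methods. \emph{Appl. Numer. Math.} 60, 2010.
\bibitem{IJ14} G. Izzo and Z. Jackiewicz. Construction of algebraically stable DIMSIMs. \emph{J. Comput. Appl. Math.} 261, 2014.
\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{Schatzman} M. Schatzman. Toward non commutative numerical analysis: high order integration in time. \emph{J. Sci. Comput.} 17, 2002.
\bibitem{Sheng} Q. Sheng. Solving linear partial differential equations by exponential splitting. \emph{IMA J. Numer. Anal.} 9, 1989.
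\bibitem{Strang} G. Strang. On the construction and comparison of difference schemes. \emph{SIAM J. Numer. Anal.} 5, 1968.
\bibitem{Suzuki} M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. \emph{J. Math. Phys.} 32, 1991.
\bibitem{WM23} R. Wang and I. R. Manchester. Direct parameterization of Lipschitz-bounded deep networks. \emph{ICML}, 2023.
\bibitem{WHN78} G. Wanner, E. Hairer and S. P. N{\o}rsett. Order stars and stability theorems. \emph{BIT} 18, 1978.
\end{thebibliography}

\appendix

\section{Preliminaries on Quadrature and Matrices}\label{sec:prelim}

We collect the standard facts used in the proofs.

\paragraph{Gaussian quadrature.} Suppose a real linear functional on polynomials is positive on $v^2$ for all nonzero $v\in\mathcal P_{n-1}$. Then it agrees on $\mathcal P_{2n-1}$ with a quadrature rule that has $n$ distinct real nodes and positive weights. The nodes are the zeros of the $n$th orthogonal polynomial \cite{Gautschi}. The orthonormal polynomials of $\nu$ are rescaled Hermite polynomials $H_k$, and they satisfy $H_k'=\sqrt{k/(2s)}\,H_{k-1}$.

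\paragraph{Bernoulli numbers.} For $|x|<2\pi$ and $|\delta|<\pi$,
\begin{equation}\label{eq:bern}
\frac{x}{e^x-1}=1-\frac x2+\sum_{k\ge1}\frac{\mathsf B_{2k}}{(2k)!}x^{2k},\qquad
\delta\cot\delta=1-\sum_{k\ge1}\frac{|\mathsf B_{2k}|}{(2k)!}(2\delta)^{2k}.
\end{equation}

\paragraph{Complex rotations.} For $\theta\in\C$ let $O_\theta=\left[\begin{smallmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{smallmatrix}\right]$. If $a\ne b$ and $q$ is small, solving $\tan2\alpha=2q/(b-a)$ gives
\begin{equation}\label{eq:rot}
\begin{bmatrix}a&q\\q&b\end{bmatrix}
=O_\alpha\diag\Bigl(a-\frac{q^2}{b-a}+O(q^4),\;b+O(q^2)\Bigr)O_\alpha^{-1},\qquad
\alpha=\frac q{b-a}+O(q^3).
\end{equation}

\paragraph{Maximum principle for the spectral radius.} If an $n\times n$ matrix polynomial $Q$ has $\rho(Q(\zeta))\le1$ for $|\zeta|=1$, then the same holds for $|\zeta|\le1$. Indeed, $|\tr Q(\zeta)^k|\le n$ for all $k$ on the circle, and hence in the disc, while $\rho(Q)=\limsup_k|\tr Q^k|^{1/k}$.

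\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:complete}}

\paragraph{Sufficient.} Write $J_-x=(\Psi Uy,q)$, so that $\|y\|_G^2=\|\Psi Uy\|^2+\|q\|^2$. By $\|J_+\|\le1$ and \eqref{eq:polar},
\[
\|y^+\|_G^2\le\|\Psi(Y+F)\|^2+\|q\|^2=\|y\|_G^2+2Y^\top DF .
\]
This is \eqref{eq:energy}.

\paragraph{Necessary.} By \eqref{eq:polar}, inequality \eqref{eq:energy} says that
\[
\|y^+\|_G^2\le\|\Psi(Y+F)\|^2+y^\top(G-U^\top\Psi^2U)y .
\]
Choosing $F=-Uy/2$ gives $Y+F=0$. Hence $G-U^\top\Psi^2U\succeq0$, and we can write this matrix as $N^\top N$ with $N$ square. The matrix $J_-=\left[\begin{smallmatrix}\Psi U\\ N\end{smallmatrix}\right]G^{-1/2}$ has orthonormal columns. The displayed inequality shows that $(\Psi(Y+F),Ny)\mapsto G^{1/2}y^+$ is a well-defined linear map of norm at most one on a subspace of $\R^{s+r}$. Extend it by zero on the orthogonal complement and call it $J_+^\top$. \qed

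\subsection{Proof of Lemma~\ref{lem:K}}

Let $v\in\mathcal P_s$, $\|v\|_\nu^2=\nu(v^2)$ and $\delta=1/\sqrt2$. Expanding in the $H_k$ gives $\|v^{(l)}\|_\nu\le\delta^l\|v\|_\nu$. By the Leibniz rule and Cauchy--Schwarz, $|\nu(\partial^k(v^2))|\le(2\delta)^k\|v\|_\nu^2$. So \eqref{eq:mu} and \eqref{eq:bern} yield
\[
\mu(v^2)\ge\delta\cot\delta\,\|v\|_\nu^2-\nu(vv').
\]

The rule $(c,b)$ is exact for $vv'$ and $(v')^2$. Write $v=\tilde v+aH_s$ with $\tilde v\in\mathcal P_{s-1}$. Since $H_s(c_i)=0$, we have $\sum_ib_iv(c_i)^2=\|\tilde v\|_\nu^2\le\|v\|_\nu^2$. Therefore
\[
\frac12\sum_ib_i(v-v')(c_i)^2\le\frac{1+\delta^2}2\|v\|_\nu^2-\nu(vv')=\frac34\|v\|_\nu^2-\nu(vv').
\]
Subtracting gives $K(v,v)\ge(\delta\cot\delta-\frac34)\|v\|_\nu^2$. The constant is positive, because $\delta\cot\delta\ge\cos\delta>1-\delta^2/2=\frac34$.

In particular $\mu(v^2)\ge K(v,v)>0$ for nonzero $v\in\mathcal P_s$. So $\mu$ has an $(s+1)$-point Gaussian rule $(\tau,g)$, and $\sum_jg_j=\mu(1)=1$. For $p\in\mathcal P_{2s}$, the left side of \eqref{eq:quad} equals $\mu((e^\partial-1)p)=\nu(p')$. This equals the right side because $p'\in\mathcal P_{2s-1}$. \qed

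\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).} By \eqref{eq:K} and $\Psi^2=D/2$,
\[
\|J_-[v]_-\|^2=\mu(v^2)=\|[v]_-\|^2 .
\]
By \eqref{eq:quad} with $p=v^2$,
\[
\|J_+[v]_+\|^2=\mu(v^2)+2\sum_ib_iv(c_i)v'(c_i)=\|[v]_+\|^2 .
\]
Thus both $J_\pm$ are isometries, and Proposition~\ref{prop:complete} gives algebraic stability.

If $y=v(\tau)$ and $F=v'(c)$ with $v\in\mathcal P_s$, then $Uy=(v-v')(c)$ and $Y=v(c)$. Hence $x^+=J_+^\top J_+[v]_+=[v]_+$, which is stage order $s$.

We also derive \eqref{eq:method}. For general $y$, let $v\in\mathcal P_s$ interpolate $y$ at $\tau$. Then $Y-F=(v-v')(c)$, which is the first line of \eqref{eq:method}. For an $\R^d$-valued $w\in\mathcal P_s$, pair \eqref{eq:sandwich} with $[w]_+$, and subtract the identity $\langle[w]_-,x\rangle=\langle J_-[w]_-,J_-x\rangle$. The terms containing $E$ cancel, and we obtain
\begin{equation}\label{eq:weak}
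\sum_jg_j\langle w(\tau_j+1),y_j^+\rangle-\sum_jg_j\langle w(\tau_j),y_j\rangle
=\sum_ib_i\bigl[\langle w'(c_i),Y_i\rangle+\langle w(c_i),F_i\rangle\bigr].
\end{equation}
Taking $w$ to be $\ell_j(\cdot-1)$ times a constant vector gives the second line.

\paragraph{Part (b).} In hidden units, $M(z)$ is $J_+^\top\diag(aI,I)J_-$ with $a=(1+z)/(1-z)$. Here $|a|\le1$, and $a=-1$ at $z=\infty$. So this matrix has norm at most one.

Suppose it has an eigenvector $[v]_-$, with $v$ a complex polynomial, and eigenvalue $\zeta$ of modulus one. Define $v^+$ by $v^+(\cdot+1)=\zeta v$, so that $[v^+]_+=\zeta[v]_-$. The map $J_+^\top$ preserves the norm only on the range of $J_+$. Hence
\[
\diag(aI,I)J_-[v]_-=J_+[v^+]_+ .
\]
The second block gives $Ev=Ev^+$, so $v(\cdot+1)=\zeta v$. This forces $\zeta=1$ and $v$ constant. The first block then gives $a=1$, that is, $z=0$. At $z=0$ the constants are indeed fixed. The eigenvalue $1$ is simple because a matrix of norm one has no nontrivial Jordan block on the unit circle.

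\paragraph{Part (c).} Let $\mathcal S$ denote the step \eqref{eq:sandwich}, which is $1$-Lipschitz. Put $v(\xi)=u(t_n+\xi h)$, and let $\pi\in\mathcal P_s$ be its Taylor polynomial at $0$. We use the notation $[v]_\pm$ for this function too. On $[-\beta,\beta]$, both $v-\pi$ and $v'-\pi'$ are $O(\varepsilon)$, where $\varepsilon=h^{s+1}\max\|u^{(s+1)}\|$ and the constants depend only on $s$.

Since $v'=hf(v)$, we have $\sigma(v-v')=v+v'$. As $\sigma$ is $1$-Lipschitz,
\[
\sigma\bigl((\pi-\pi')(c)\bigr)=(\pi+\pi')(c)+O(\varepsilon).
\]
By \eqref{eq:J}, this says that $\Sigma(J_-[\pi]_-)=J_+[\pi]_++O(\varepsilon)$. Hence $\mathcal S([\pi]_-)=[\pi]_++O(\varepsilon)$, and so $\mathcal S([v]_-)=[v]_++O(\varepsilon)$. It follows that
\[
\|e^{n+1}\|_G\le\|e^n\|_G+C_s\varepsilon .
\]
Summing over at most $T/h$ steps proves the claim.

\paragraph{Part (d).} Constants may now depend on $f$, $u$, $T$ and $\Phi$. The maps $\sigma$ and $\mathcal S$ are $(1+O(h))$-Lipschitz, and $e^0=O(h^{2s+1})$. The argument of part (c) and Gronwall's inequality give $e^n=O(h^s)$.

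With $v$ as above, $Uy^n=(v-v')(c)+O(h^s)$. Applying the resolvent shows that the stage errors $d_i=Y_i-v(c_i)$ are also $O(h^s)$.

Fix a final index $N$, put $t^*=t_N+\beta h$, and fix a unit vector $a\in\R^d$. Let $p$ solve the adjoint equation
\[
\dot p=-f'(u)^\top p,\qquad p(t^*)=a .
\]
Each derivative of $p$ is bounded uniformly in $t^*$ and $a$. Define
\[
\mathcal E_n=\sum_jg_j\langle p(t_n+\tau_jh),e_j^n\rangle .
\]

For $n<N$, let $w\in\mathcal P_s$ be the Taylor polynomial of $\xi\mapsto p(t_n+\xi h)$ at $0$. On $[-\beta,\beta]$,
\begin{equation}\label{eq:adj}
w(\xi)=p(t_n+\xi h)+O(h^{s+1}),\qquad w'+hf'(v)^\top w=O(h^{s+1}).
\end{equation}
The $k$th derivatives of $w$ and $v$ are $O(h^k)$. So $\langle w,v\rangle$ differs from an element of $\mathcal P_{2s}$ by $O(h^{2s+1})$ in $C^1[-\beta,\beta]$. By \eqref{eq:quad}, the exact values $v(\tau)$, $v(\tau+1)$, $v(c)$, $v'(c)$ satisfy \eqref{eq:weak} up to $O(h^{2s+1})$.

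Subtract this relation from \eqref{eq:weak}, and use $F_i-v'(c_i)=hf'(v(c_i))d_i+O(h^{2s+1})$. This gives
\[
\sum_jg_j\bigl[\langle w(\tau_j+1),e_j^{n+1}\rangle-\langle w(\tau_j),e_j^n\rangle\bigr]
=\sum_ib_i\bigl\langle(w'+hf'(v)^\top w)(c_i),d_i\bigr\rangle+O(h^{2s+1}).
\]
By \eqref{eq:adj} and the $O(h^s)$ error bounds, $\mathcal E_{n+1}-\mathcal E_n=O(h^{2s+1})$. Hence $\mathcal E_N=O(h^{2s})$.

The vector $p(t)$ is the transposed Jacobian of the exact flow from $t$ to $t^*$, evaluated at $u(t)$ and applied to $a$. Taylor expansion therefore gives
\[
\bigl\langle a,\Phi_{(\beta-\tau_j)h}(y_j^N)-u(t^*)\bigr\rangle=\langle p(t_N+\tau_jh),e_j^N\rangle+O(h^{2s}).
\]
Averaging with the weights $g_j$ yields $\langle a,\hat u_N-u(t^*)\rangle=O(h^{2s})$, uniformly in $a$ and $N$.

Finally take $f(u)=-u$ and $u(0)=1$. Let $\zeta(z)$ be the eigenvalue of $M(z)$ near $1$. By part (b) it is holomorphic, and it is positive for small real $z$. Also by part (b), $\hat u_n=\alpha(h)\zeta(-h)^n+O(q^n)$ for some $\alpha(h)$ and a fixed $q<1$. Take $n=\lceil1/h\rceil$ and divide $\hat u_{2n}$ by $\hat u_n$. We get $\zeta(-h)^n=e^{-nh}(1+O(h^{2s}))$, so $\log\zeta(-h)=-h+O(h^{2s+1})$. This determines the Taylor coefficients of $\zeta$ through degree $2s$. \qed

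\subsection{Proof of Theorem~\ref{thm:barrier}}

Suppose that a stable scheme has order three. We show that it must reproduce the weak coupling of a slow mode to an arbitrarily fast one, and then that finitely many factors cannot do so.

For a pair of scalars $z=(z_1,z_2)$ put $\chi(\xi;z)=\det(e^\xi I-M(z))$. A prime on $\chi$ denotes $\partial/\partial\xi$. By Definition~\ref{def:split}, $\chi(0;0)=0$ and $\chi'(0;0)\ne0$. Let $\Lambda(z)$ be the holomorphic root $\xi$ defined near $z=0$, with $\Lambda(0)=0$.

\paragraph{Step 1: the principal eigenvalues.} For small $2\times2$ pairs $Z$, let $\Pi(Z)$ be the Riesz projection of $M(Z)$ for its two eigenvalues near $1$. The columns of $\Pi X$ form a basis of its range. So $M\Pi X=\Pi XR$ for a holomorphic $2\times2$ matrix $R(Z)$, which has those two eigenvalues. Applying $\Pi$ to \eqref{eq:order} gives $\Pi X(R-e^{Z_1+Z_2})=O(\|Z\|^4)$. Therefore
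\begin{equation}\label{eq:R}
\log R(Z)=Z_1+Z_2+O(\|Z\|^4).
\end{equation}
Taking $Z_j=z_jI$ and the trace, we get
\begin{equation}\label{eq:Lambda}
\Lambda(z)=z_1+z_2+O(\|z\|^4).
\end{equation}

By stability, $\chi(\xi;\cdot)$ has no zero in $\C_-^2$ when $\xi>0$. By Hurwitz's theorem, $\chi(0;\cdot)$ either has no zero there or vanishes identically. The second case is excluded by \eqref{eq:Lambda} at $z=(-t,-t)$ with $t>0$ small.

Hence, for $z\in\C_-^2$, the matrix $M(\diag(0,z_1),\diag(0,z_2))$ has $1$ as a simple eigenvalue. For nearby pairs, let $e^L$ be the continuation of this eigenvalue, with $L$ near $0$. The function $L$ is holomorphic and invariant under simultaneous similarity. It satisfies $\re L\le0$ on dissipative pairs.

\paragraph{Step 2: two test families.} The first family is
\begin{equation}\label{eq:famA}
Z_1=\diag(w_1,z_1),\qquad Z_2=O_\theta\diag(w_2,z_2)O_\theta^{-1}.
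\end{equation}
Conjugation by $\diag(1,-1)$ changes the sign of $\theta$. So, for $z\in\C_-^2$ and small $w_1,w_2,\theta$,
\begin{equation}\label{eq:LA}
L=\Lambda(w_1,w_2)+\theta^2\kappa(w_1,w_2,z)+O(\theta^4),
\end{equation}
with $\kappa$ holomorphic.

The second family is
\begin{equation}\label{eq:famB}
Z_1=\begin{bmatrix}w&i\epsilon\\ i\epsilon&z_1\end{bmatrix},\qquad
Z_2=\begin{bmatrix}0&-i\epsilon\\-i\epsilon&z_2\end{bmatrix}.
\end{equation}
Its sum is $\diag(w,z_1+z_2)$, and both matrices are dissipative when $\epsilon$ is real and $\re w\le0$. Put
\[
\eta(w,z)=\frac1{z_1-w}+\frac1{z_2}.
\]
By \eqref{eq:rot}, for small $w$ and $\epsilon$ the pair \eqref{eq:famB} is simultaneously similar to a pair \eqref{eq:famA} with
\[
w_1=w+\frac{\epsilon^2}{z_1-w}+O(\epsilon^4),\qquad
w_2=\frac{\epsilon^2}{z_2}+O(\epsilon^4),\qquad
\theta=-i\epsilon\eta+O(\epsilon^3),
\]
and with $z$ changed by $O(\epsilon^2)$. By \eqref{eq:Lambda}, both partial derivatives of $\Lambda$ at $(w,0)$ are $1+O(w^3)$. So on the family \eqref{eq:famB},
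\begin{equation}\label{eq:LB}
L=\Lambda(w,0)+\epsilon^2k(w,z)+O(\epsilon^4),\qquad
k(w,z)=\eta-\eta^2\kappa(w,0,z)+O(w^3).
\end{equation}
Write $k(w,z)=k_0(z)+wk_1(z)+O(w^2)$. The functions $k_0$ and $k_1$ are holomorphic on $\C_-^2$.

\paragraph{Step 3: accuracy near the origin.} In \eqref{eq:famB} take $z=(-t,-t)$, $w=t\hat w$ and $\epsilon=t\hat\epsilon$. Here $t>0$ is small, and $\hat w,\hat\epsilon$ are complex numbers of modulus at most one. By \eqref{eq:R},
\[
\log R=t\diag(\hat w,-2)+O(t^4)
\]
uniformly. This matrix has a simple eigenvalue $t\hat w+O(t^4)$, holomorphic in $(\hat w,\hat\epsilon)$, and its other eigenvalue is $-2t+O(t^4)$.

At $\hat w=\hat\epsilon=0$ the matrix $R$ has eigenvalue $1$, so the first eigenvalue vanishes there. It is therefore the branch $L$. Cauchy's estimates for the coefficients of $\hat\epsilon^2$ and $\hat w\hat\epsilon^2$ give
\begin{equation}\label{eq:small}
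k_0(-t,-t)=O(t^2),\qquad k_1(-t,-t)=O(t).
\end{equation}

\paragraph{Step 4: rigidity.} Take $w=0$ and real $\epsilon\to0$ in \eqref{eq:LB}. Stability gives $\re k_0\le0$ on $\C_-^2$. The function $\phi(\zeta)=-\re k_0(\zeta,\zeta)$ is thus nonnegative and harmonic on $\C_-$. Harnack's inequality gives $\phi(-t)\ge t\phi(-1)$ for $0<t\le1$, so \eqref{eq:small} forces $\phi(-1)=0$. Hence $\re k_0$ attains its maximum inside $\C_-^2$, and $k_0$ is constant. By \eqref{eq:small}, $k_0\equiv0$.

Next take $w=i\epsilon$ with $\epsilon$ real. By \eqref{eq:Lambda} and \eqref{eq:LB},
\[
0\ge\re L=-\epsilon^3\im k_1(z)+O(\epsilon^4).
\]
Both signs of $\epsilon$ are allowed, so $\im k_1\equiv0$ on $\C_-^2$. Hence $k_1$ is constant, and $k_1\equiv0$ by \eqref{eq:small}.

We have shown that $k(w,z)=O(w^2)$. Since $\eta(0,z)\ne0$ on $\C_-^2$, equation \eqref{eq:LB} gives
\begin{equation}\label{eq:rigid}
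\eta(w,z)\,\kappa(w,0,z)=1+O(w^2)\qquad\text{for every }z\in\C_-^2 .
\end{equation}

\paragraph{Step 5: passage to the imaginary axis.} Consider \eqref{eq:famA} with $(w_1,w_2)=(w,0)$. Its characteristic function is even in $\theta$ and factors at $\theta=0$:
\begin{equation}\label{eq:char}
\det(e^\xi I-M(Z))=\chi(\xi;w,0)\,\chi(\xi;z)+\theta^2\,\Xi(\xi,w,z)+O(\theta^4).
\end{equation}
These functions are holomorphic for $w$ near $0$ and $z$ in a neighbourhood of the closure of $\C_-^2$.

For $z\in\C_-^2$, insert the root $\xi=L$ from \eqref{eq:LA} and compare coefficients of $\theta^2$. With $\Lambda=\Lambda(w,0)$, this gives
\[
\chi'(\Lambda;w,0)\,\chi(\Lambda;z)\,\kappa(w,0,z)+\Xi(\Lambda,w,z)=0 .
\]
Multiplying by $\eta$ and using \eqref{eq:rigid}, we obtain
\begin{equation}\label{eq:key}
\chi'(\Lambda;w,0)\,\chi(\Lambda;z)+\eta(w,z)\,\Xi(\Lambda,w,z)=O(w^2).
\end{equation}

Let $\omega>0$ and $z^*=(i\omega,-i\omega)$. The left side of \eqref{eq:key} is holomorphic near $(w,z)=(0,z^*)$. By continuity, its first two Taylor coefficients in $w$ vanish at $z=z^*$ as well. Now $\eta(w,z^*)=-w/\omega^2+O(w^2)$ and $\Lambda=w+O(w^4)$. These two coefficients therefore give
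\[
\chi(0;z^*)=0,\qquad \Xi(0,0,z^*)=\omega^2a(\omega),\qquad\text{where }a(\omega)=\chi'(0;0)\,\chi'(0;z^*).
\]
Let $M_\omega(\theta)$ be $M$ evaluated on \eqref{eq:famA} with $w_1=w_2=0$ and $z=z^*$. Then \eqref{eq:char} becomes
\begin{equation}\label{eq:cone}
\det\bigl(e^\xi I-M_\omega(\theta)\bigr)=a(\omega)\,(\xi^2+\omega^2\theta^2)+O(|\xi|^3+|\theta|^3).
\end{equation}

The function $a$ is real-analytic on $\R$, and $a(0)=\chi'(0;0)^2\ne0$. So there are arbitrarily large $\omega$ with $a(\omega)\ne0$. For such $\omega$, put $\theta=it$ and $\xi=t\hat\xi$ in \eqref{eq:cone}, and divide by $t^2$. As $t\downarrow0$, the result converges locally uniformly to $a(\omega)(\hat\xi^2-\omega^2)$. By Hurwitz's theorem it has a root $\hat\xi=\omega+o(1)$. Hence
\begin{equation}\label{eq:lower}
\log\rho\bigl(M_\omega(it)\bigr)\ge(\omega+o(1))\,t\qquad\text{as }t\downarrow0 .
\end{equation}

\paragraph{Step 6: finitely many factors.} Let $m$ be the largest number of factors depending on $Z_2$ in any term \eqref{eq:split}. In $M_\omega(\theta)$, each such factor is $O_\theta\diag(\varphi(0),\varphi(-i\omega))O_\theta^{-1}$. Its entries are linear combinations of $1$, $e^{2i\theta}$ and $e^{-2i\theta}$. The factors depending on $Z_1$ do not involve $\theta$. So $e^{2im\theta}M_\omega(\theta)=Q(e^{2i\theta})$ for a matrix polynomial $Q$.

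For real $\theta$, both $Z_1$ and $Z_2$ are skew-Hermitian, so stability gives $\rho(Q)\le1$ on the unit circle. By Appendix~\ref{sec:prelim}, the same bound holds at the point $e^{-2t}$. Thus
\[
\log\rho\bigl(M_\omega(it)\bigr)\le2mt\qquad\text{for all }t>0 .
\]
Comparison with \eqref{eq:lower} gives $\omega\le2m$. But $m$ is fixed by the scheme and $\omega$ can be arbitrarily large, which is a contradiction. \qed

\end{document}
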